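\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\define}{\triangleq}
\newcommand{\qd}{\hfill$\blacksquare$}

\begin{document}
\title{A Short Deterministic Proof of Linear Convergence\\ for SAGA under Random Reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ying, Yuan, and Sayed proved that SAGA converges linearly under random reshuffling by showing that an energy function contracts in expectation. This paper derives their theorem from one elementary lemma and the Cauchy--Schwarz inequality. The energy function and the step-size range are those of their proof. The contraction factor is slightly better, it holds for every sequence of permutations, and the individual losses need not be convex. The argument also covers their amortized algorithm, AVRG. A few further lines show that both algorithms admit larger step-sizes, for which the number of epochs is linear in the condition number.
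\end{abstract}

\section{Introduction and Motivation}
The SAGA algorithm \cite{saga} reaches the exact minimizer of an empirical risk by correcting each stochastic gradient with a table of past gradients. Its original analysis relies on sampling with replacement, which makes the search direction unbiased. Under random reshuffling, each epoch visits the data in a new random order and this property is lost. Ying, Yuan, and Sayed \cite[Theorem 1]{yys} showed that convergence is nevertheless linear. Their proof determines the distribution and second moments of the history variables, derives three coupled recursions, and combines them through a free parameter subject to several step-size conditions.

Two later analyses are closely related. Park and Ryu \cite{park} treat a fixed cyclic order with strongly convex losses, using six lemmas. Zhu, Heath, and Mitra \cite{zhu} give the simplest argument we know of. They view SAGA as a gradient method with bounded delays, and the deterministic part of their analysis applies to reshuffling because no delay exceeds two epochs. It combines a descent lemma, bounds on the gradient error and on the search direction, a weighted window of past directions, and a burn-in estimate. It has a better dependence on the condition number than \cite{yys}, but it concerns a different energy function. Results for reshuffled variants of SVRG and Finito appear in \cite{malinovsky,medyakov,huang}.

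This paper gives a shorter proof of the theorem of \cite{yys}. We take from that work the energy function, the observations on the table, and the comparison of an epoch with one full gradient step, which is classical for incremental methods \cite{bt}. The simplification has three sources. First, averaging over an epoch replaces the expectation, so no distribution needs to be computed. Second, the backward differences of one epoch are paired with the forward differences of the next, so they need neither double sums nor separate recursions. Third, the gradient error is estimated only once, after which the Cauchy--Schwarz inequality produces the energy function directly. Table~\ref{tab} compares the arguments. Section~\ref{sec.large} shows that the same lemma also yields the order of rate found in \cite{zhu,medyakov}.

\begin{table}[h]
\centering
\caption{Ingredients of convergence proofs for SAGA.}\label{tab}
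\begin{tabular}{|l|l|p{9.3cm}|}
\hline
Proof & Sampling & Ingredients\\ \hline\hline
\cite{yys} & random reshuffling & two probabilistic lemmas, three coupled recursions, parameter tuning\\ \hline
\cite{park} & cyclic & six lemmas, including the diagonalization of a matrix recursion\\ \hline
\cite{zhu} & bounded delays & descent, error and direction bounds, two facts on a weighted window, one-step recursion, burn-in lemma\\ \hline
Here & any permutations & one lemma with two inequalities, then Cauchy--Schwarz\\ \hline
\end{tabular}
\end{table}

Writing $Q_n(w)=Q(w;x_n)$ for the loss at the $n$-th sample, the problem is to find
\begin{equation}
w^\star\define\arg\min_{w\in\mathbb{R}^M}J(w),\qquad J(w)\define\frac1N\sum_{n=1}^N Q_n(w).
\end{equation}

\begin{assumption}[\sc Smoothness and strong convexity]\label{ass}
Each $Q_n$ is differentiable, and there are $\delta,\nu>0$ such that, for all $n,w,w'$,
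\begin{equation}
\|\nabla Q_n(w)-\nabla Q_n(w')\|\le\delta\|w-w'\|,\qquad
\big(\nabla J(w)-\nabla J(w')\big)\tran(w-w')\ge\nu\|w-w'\|^2 .
\end{equation}
\end{assumption}

This is the assumption of \cite{yys} without the convexity of the individual losses. It is in force throughout, and it implies $\nu\le\delta$. For a step-size $\mu>0$ we set
\begin{equation}
h\define\mu N,\qquad \rho\define\mu\nu N .
\end{equation}

\section{SAGA with Random Reshuffling}
\subsection{Operation of the Algorithm}
The listing below is the algorithm of \cite{yys}, with $y^t_{i,n}$ denoting the stored gradient written there as $\nabla Q(\phi^t_{i,n};x_n)$. The permutations may be random or deterministic.

\medskip
\noindent\rule{\linewidth}{1pt}\\
{\bf SAGA with Reshuffling}\\
{\bf Initialization}: any $w_0^0$ and any table $y^0_{0,1},\ldots,y^0_{0,N}$ (all zero in \cite{yys}).\\
{\bf For each epoch} $t=0,1,\ldots$, take a permutation $\sigma^t$ and, for $i=0,\ldots,N-1$, let $n_i=\sigma^t(i+1)$ and
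\begin{align}
g_i^t&=\nabla Q_{n_i}(w_i^t)-y^t_{i,n_i}+\frac1N\sum_{n=1}^N y^t_{i,n},\label{dir}\\
w^t_{i+1}&=w_i^t-\mu g_i^t,\label{step}\\
y^t_{i+1,n_i}&=\nabla Q_{n_i}(w^t_{i+1}),\qquad y^t_{i+1,n}=y^t_{i,n}\quad(n\ne n_i).\label{store}
\end{align}
{\bf Then set} $w_0^{t+1}=w_N^t$ and $y^{t+1}_{0,n}=y^t_{N,n}$.\\
\rule{\linewidth}{1pt}

\subsection{Properties of the Stored Gradients}
Following \cite{yys}, define the error $\tw_0^t\define w^\star-w_0^t$ and the forward and backward inner differences
\begin{equation}\label{AB}
A_t\define\frac1N\sum_{i=1}^{N-1}\|w_i^t-w_0^t\|^2,\qquad
B_t\define\frac1N\sum_{i=1}^{N-1}\|w_N^{t-1}-w_i^{t-1}\|^2,\qquad
D_t\define A_t+B_t .
\end{equation}
We measure each cell of the table against the gradient at the start of the epoch:
\begin{equation}
u^t_{i,n}\define y^t_{i,n}-\nabla Q_n(w_0^t).
\end{equation}
At $t=0$ the backward difference refers to a nonexistent epoch, and \cite{yys} leaves it unspecified. We set
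\begin{equation}\label{B0}
B_0\define\frac{1}{\delta^2N}\sum_{n=1}^N\|u^0_{0,n}\|^2 .
\end{equation}
Any larger value works as well, such as $\frac1N\sum_n\|\phi_n-w_0^0\|^2$ when $y^0_{0,n}=\nabla Q_n(\phi_n)$.

{\bf Observation 1}: An epoch reads each cell once through the term $y^t_{i,n_i}$, before that cell is overwritten. For $t\ge1$, the values so read were computed at $w_1^{t-1},\ldots,w_N^{t-1}$, one at each point, and $w_N^{t-1}=w_0^t$. The Lipschitz condition, or \eqref{B0} when $t=0$, therefore gives
\begin{equation}\label{obs1}
\frac1N\sum_{i=0}^{N-1}\|u^t_{i,n_i}\|^2=\frac1N\sum_{n=1}^N\|u^t_{0,n}\|^2\le\delta^2B_t .
\end{equation}

{\bf Observation 2}: Before iteration $i\le N-1$, exactly $i$ cells have been overwritten, with gradients computed at $w_1^t,\ldots,w_i^t$. The other cells are as they were at the start of the epoch. Hence
\begin{equation}\label{obs2}
\frac1N\sum_{n=1}^N\|u^t_{i,n}\|^2\le\delta^2A_t+\delta^2B_t=\delta^2D_t .
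\end{equation}

\subsection{Convergence Analysis}
Let $G_t$ and $S_t$ be the root-mean-square sizes, over one epoch, of the search direction and of its error:
\begin{equation}
G_t^2\define\frac1N\sum_{i=0}^{N-1}\|g_i^t\|^2,\qquad
S_t^2\define\frac1N\sum_{i=0}^{N-1}\|g_i^t-\nabla J(w_0^t)\|^2 .
\end{equation}
The inner differences control the error, and the directions control the inner differences.

\begin{lemma}[\sc Gradient error and inner differences]\label{lem}
For every step-size and every $t\ge0$,
\begin{align}
S_t^2&\le6\delta^2D_t,\label{S}\\
D_{t+1}&\le h^2\max\{G_t^2,G_{t+1}^2\}.\label{D}
\end{align}
\end{lemma}
{\bf Proof}: Given in Appendix~\ref{app.lem}.\qd

\medskip
Now introduce
\begin{equation}\label{U}
U_t\define\|\tw_0^t\|^2+cD_t,\qquad c\define\frac{11}{16}\gamma,\qquad\gamma\define9\mu N\frac{\delta^2}{\nu}.
\end{equation}
Under random reshuffling, $V_t\define\Ex U_t$ is the energy function of \cite{yys}.

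\begin{theorem}[\sc Linear convergence of SAGA]\label{thm}
Let $\mu\le\nu/(11\delta^2N)$. For every sequence of permutations and every $t\ge0$,
\begin{equation}\label{main}
U_{t+1}\le\Big(1-\frac3{11}\mu\nu N\Big)U_t .
\end{equation}
In particular, under random reshuffling, $V_{t+1}\le\alpha V_t$ and $\Ex\|\tw_0^t\|^2\le\alpha^tV_0$, where
\begin{equation}
\alpha=\frac{1-\mu\nu N/4}{1-27\delta^4\mu^3N^3/\nu}<1 .
\end{equation}
\end{theorem}
{\bf Proof}: Given in Appendix~\ref{app.thm}.\qd

\medskip
{\bf Remark 1}: The second assertion is Theorem 1 of \cite{yys}. The value of $\gamma$ in \eqref{U} is the one chosen in its proof (Appendix E there), from which $\alpha$ is computed. The text preceding that theorem prints $\gamma=9\mu\delta N$ instead. This is a misprint: Appendix~\ref{app.weight} gives an example in which $V_2>V_1$ with that value.

{\bf Remark 2}: The version of SAGA in \cite{saga} stores $\nabla Q_{n_i}(w_i^t)$ in \eqref{store}. The lemma, the theorem, and their proofs apply to it once the sum defining $B_t$ starts at $i=0$. The evaluation points in the two observations simply shift by one index.

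\section{Amortized Variance-Reduced Gradient Learning}\label{sec.avrg}
\subsection{Operation of the Algorithm}
The AVRG algorithm of \cite{yys} replaces the table by an average accumulated during the preceding epoch. For $t\ge1$ it performs \eqref{step} with
\begin{equation}\label{avrg}
g_i^t=\nabla Q_{n_i}(w_i^t)-\nabla Q_{n_i}(w_0^t)+z^t,\qquad
z^t=\frac1N\sum_{j=0}^{N-1}\nabla Q_{\sigma^{t-1}(j+1)}(w_j^{t-1}).
\end{equation}
Both correction terms are initialized to zero, so that $g_i^0=\nabla Q_{n_i}(w_i^0)$.

\subsection{Convergence Analysis}
We again use the energy function from the original proof \cite[Appendix G]{yys}. It is the expectation of $U_t=\|\tw_0^t\|^2+cD_t$, where the sum defining $B_t$ now starts at $i=0$, and $c=\frac{13}{16}\gamma$ with $\gamma=6\mu N\delta^2/\nu$. For the first epoch we set
\begin{equation}\label{B0avrg}
B_0\define\frac1{\delta^2N}\sum_{n=1}^N\|\nabla Q_n(w_0^0)-\nabla J(w_0^0)\|^2 .
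\end{equation}

\begin{theorem}[\sc Linear convergence of AVRG]\label{thm.avrg}
Let $\mu\le\nu/(9\delta^2N)$. For every sequence of permutations and every $t\ge0$,
\begin{equation}
U_{t+1}\le\Big(1-\frac{10}9\mu\nu N\Big)U_t .
\end{equation}
\end{theorem}
{\bf Proof}: Given in Appendix~\ref{app.avrg}.\qd

\medskip
{\bf Remark 3}: For the same step-sizes, \cite{yys} obtains a factor larger than $1-\mu\nu N/4$, in expectation.

\section{Larger Step-Sizes}\label{sec.large}
At their largest step-sizes, the preceding theorems guarantee accuracy $\epsilon$ after $O((\delta/\nu)^2\log(1/\epsilon))$ epochs. The square disappears if progress is measured by the excess risk $F_t\define J(w_0^t)-J(w^\star)$.

\begin{theorem}[\sc Excess risk]\label{thm.large}
Let $\mu\le1/(5\delta N)$. For SAGA and for AVRG, for every sequence of permutations and every $t\ge1$,
\begin{equation}
F_{t+1}+\frac h4G_t^2\le(1-\mu\nu N)\Big(F_t+\frac h4G_{t-1}^2\Big).
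\end{equation}
\end{theorem}
{\bf Proof}: Given in Appendix~\ref{app.large}.\qd

\medskip
{\bf Remark 4}: The largest step-size gives the factor $1-\nu/(5\delta)$ per epoch. This order is already known. For SAGA, the recursion of \cite{zhu} with delay $2N$ gives about $1-\nu/(128\delta)$ per epoch. For the update \eqref{avrg}, the same order is obtained in \cite{medyakov} with $\mu\le1/(20\delta N)$.

\section{Discussion and Future Work}
The only property of reshuffling used here is that each sample is visited once per epoch. The results therefore also cover cyclic order, a single initial shuffle, and orders chosen adaptively. For the same reason, they do not explain the advantage of reshuffling over sampling with replacement seen in the experiments of \cite{yys}. A natural next step is to exploit cancellation among the errors $g_i^t-\nabla J(w_0^t)$ under a random order, which our use of the triangle inequality discards.

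\appendices
\section{Proof of Lemma \ref{lem}}\label{app.lem}
Subtracting $\nabla J(w_0^t)$ from \eqref{dir} gives
\begin{equation}
g_i^t-\nabla J(w_0^t)=\big[\nabla Q_{n_i}(w_i^t)-\nabla Q_{n_i}(w_0^t)\big]-u^t_{i,n_i}+\frac1N\sum_{n=1}^Nu^t_{i,n}.
\end{equation}
Averaged over $i$, the squared norms of the three terms are at most $\delta^2A_t$ by the Lipschitz condition, $\delta^2B_t$ by \eqref{obs1}, and $\delta^2D_t$ by Jensen's inequality and \eqref{obs2}. Thus $S_t^2\le3\delta^2(A_t+B_t+D_t)$, which is \eqref{S}.

For $0\le i\le N-1$, the vector $w_N^t-w_i^t$ is a sum of $N-i$ steps of epoch $t$, and $w_i^{t+1}-w_0^{t+1}$ is a sum of $i$ steps of epoch $t+1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{pair}
\|w_N^t-w_i^t\|^2+\|w_i^{t+1}-w_0^{t+1}\|^2\le(N-i)\,\mu^2NG_t^2+i\,\mu^2NG_{t+1}^2\le h^2\max\{G_t^2,G_{t+1}^2\}.
\end{equation}
Summing over $i$ and dividing by $N$ gives \eqref{D}.\qd

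\section{Proof of Theorem \ref{thm}}\label{app.thm}
The step-size condition reads $h\delta^2/\nu\le1/11$. It implies $\rho\le1/11$, $h^2\delta^2\le\rho/11$, and $c\le9/16$. Since $\rho c=\frac{99}{16}h^2\delta^2\ge6h^2\delta^2$, inequality \eqref{S} gives $hS_t\le\sqrt\rho\sqrt{cD_t}$. Since $\nabla J(w^\star)=0$, Assumption~\ref{ass} gives
\begin{equation}
\|\nabla J(w_0^t)\|\le\delta\|\tw_0^t\|,\qquad
\|\tw_0^t+h\nabla J(w_0^t)\|^2\le(1-2\rho+h^2\delta^2)\|\tw_0^t\|^2 .
\end{equation}
Now $\tw_0^{t+1}=\tw_0^t+\frac hN\sum_ig_i^t$. By the triangle inequality,
\begin{alignat}{2}
\|\tw_0^{t+1}\|&\le\|\tw_0^t+h\nabla J(w_0^t)\|+hS_t&&\le\sqrt{1-\tfrac{21}{11}\rho}\;\|\tw_0^t\|+\sqrt\rho\sqrt{cD_t},\label{t1}\\
hG_t&\le h\|\nabla J(w_0^t)\|+hS_t&&\le\sqrt{\tfrac1{11}\rho}\;\|\tw_0^t\|+\sqrt\rho\sqrt{cD_t}.\label{t2}
\end{alignat}
Both right-hand sides are inner products with the vector $(\|\tw_0^t\|,\sqrt{cD_t})$, whose squared length is $U_t$. The Cauchy--Schwarz inequality yields, for every $t\ge0$,
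\begin{equation}\label{cs}
\|\tw_0^{t+1}\|^2\le\big(1-\tfrac{10}{11}\rho\big)U_t,\qquad h^2G_t^2\le\tfrac{12}{11}\rho\,U_t .
\end{equation}
Using \eqref{D} and $12c\le7$, we obtain
\begin{equation}\label{close}
U_{t+1}\le\big(1-\tfrac{10}{11}\rho\big)U_t+\tfrac7{11}\rho\max\{U_t,U_{t+1}\}\le\big(1-\tfrac3{11}\rho\big)\max\{U_t,U_{t+1}\}.
\end{equation}
This rules out $U_{t+1}>U_t$. The maximum is therefore $U_t$, which proves \eqref{main}.

Finally, $27\delta^4\mu^3N^3/\nu=27\rho\,(h\delta^2/\nu)^2\le\frac{27}{121}\rho<\frac14\rho$, so that $1-\frac3{11}\rho<1-\frac14\rho<\alpha<1$. The remaining assertions follow by taking expectations in \eqref{main} and using $\|\tw_0^t\|^2\le U_t$.\qd

\section{Proof of Theorem \ref{thm.avrg}}\label{app.avrg}
Write $g_i^t-\nabla J(w_0^t)=[\nabla Q_{n_i}(w_i^t)-\nabla Q_{n_i}(w_0^t)]+r_i^t$. For $t\ge1$ we have $r_i^t=z^t-\nabla J(w_0^t)$, whose squared norm is at most $\delta^2B_t$ by Jensen's inequality and the Lipschitz condition. For $t=0$, the average of $\|r_i^0\|^2$ equals $\delta^2B_0$ by \eqref{B0avrg}. Hence, for every step-size,
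\begin{equation}\label{Savrg}
S_t^2\le2\delta^2D_t .
\end{equation}
Inequality \eqref{D} also holds, because \eqref{pair} uses only \eqref{step} and includes $i=0$.

The step-size condition gives $\rho\le1/9$, $h^2\delta^2\le\rho/9$, and $c\le13/24<3/5$. Moreover, $2h^2\delta^2=\frac{16}{39}\rho c\le\frac49\rho c$, so $hS_t\le\sqrt{4\rho/9}\sqrt{cD_t}$. With these constants, steps \eqref{t1}--\eqref{cs} give
\begin{equation}
\|\tw_0^{t+1}\|^2\le\big(1-\tfrac{13}9\rho\big)U_t,\qquad h^2G_t^2\le\tfrac59\rho\,U_t .
\end{equation}
As in \eqref{close}, it follows that $U_{t+1}\le(1-\frac{13}9\rho+\frac39\rho)\max\{U_t,U_{t+1}\}$, and the maximum must be $U_t$.\qd

\section{Proof of Theorem \ref{thm.large}}\label{app.large}
We use two standard consequences of Assumption~\ref{ass} \cite[Section 2.1]{nesterov}:
\begin{equation}
J(w+v)\le J(w)+\nabla J(w)\tran v+\tfrac\delta2\|v\|^2,\qquad\|\nabla J(w)\|^2\ge2\nu\big(J(w)-J(w^\star)\big).
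\end{equation}
Take $w=w_0^t$ and $v=-\mu\sum_ig_i^t$, so that $\|v\|\le hG_t$. As is usual in analyses of shuffling (see, e.g., \cite{mishchenko}), expand each inner product by $2a\tran b=\|a\|^2+\|b\|^2-\|a-b\|^2$. Since $h\delta\le1/5$,
\begin{equation}
F_{t+1}\le F_t-\frac h2\big(\|\nabla J(w_0^t)\|^2+G_t^2-S_t^2\big)+\frac{\delta h^2}2G_t^2\le(1-\rho)F_t-\frac{2h}5G_t^2+\frac h2S_t^2 .
\end{equation}
For either algorithm, \eqref{D} together with \eqref{S} or \eqref{Savrg} gives $S_t^2\le\frac6{25}(G_{t-1}^2+G_t^2)$. Therefore
\begin{equation}
F_{t+1}+\frac{7h}{25}G_t^2\le(1-\rho)F_t+\frac{3h}{25}G_{t-1}^2 .
\end{equation}
The claim follows because $\frac7{25}\ge\frac14$ and, as $\rho\le\frac15$, also $\frac3{25}\le\frac14(1-\rho)$.\qd

\section{The Weight in the Energy Function}\label{app.weight}
This appendix supports Remark 1 and is not used in the proofs above. We show that the energy can increase when $\gamma=9\mu\delta N$. Take $M=1$, $N=2$, $\nu=10^{-4}$, $\delta=1+\nu$, and
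\begin{equation}
J'(w)=\nu(w+39)+\max\{w-1,0\},\qquad Q_{1,2}(w)=J(w)\pm2w/\mu .
\end{equation}
The losses are convex, Assumption~\ref{ass} holds for every $\mu$, and $w^\star=-39$. Run SAGA with random reshuffling from the zero initialization of \cite{yys}, and let $\mu\to0$.

Epoch $0$ produces $w_1^0=2s+O(\mu)$ and $w_2^0=s+O(\mu)$, where the uniform sign $s=\pm1$ is determined by $\sigma^0$. In epoch $1$ the linear terms cancel in \eqref{dir}, so all iterates equal $s+O(\mu)$. Hence $D_1=\frac12+O(\mu)$ and
\begin{equation}
\tfrac{11}{16}\gamma D_1=\tfrac{99}{16}\delta\mu+O(\mu^2)\le7\mu+O(\mu^2).
\end{equation}
Put $\Delta_s=J'(2s)-J'(s)$, so that $\Delta_1=1+\nu$ and $\Delta_{-1}=-\nu$. Up to $O(\mu)$, the sum $g_0^1+g_1^1$ equals $2J'(s)-\Delta_s/2$ if $\sigma^1=\sigma^0$, and $2J'(s)$ otherwise. These cases are equally likely, so
\begin{align}
\Ex|\tw_0^2|^2-\Ex|\tw_0^1|^2&=-2\mu\,\Ex\big[(39+s)\big(2\nu(39+s)-\Delta_s/4\big)\big]+O(\mu^2)\nonumber\\
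&=\big(10+\nu/2-6088\nu\big)\mu+O(\mu^2)\ \ge\ 9\mu+O(\mu^2).
\end{align}
Since $D_2\ge0$, we get $V_2-V_1\ge2\mu+O(\mu^2)$, which is positive for all sufficiently small $\mu$.

\begin{thebibliography}{10}
\bibitem{saga}
A.~Defazio, F.~Bach, and S.~Lacoste-Julien, ``SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives,'' in \emph{Proc. NIPS}, 2014, pp.~1646--1654.

\bibitem{yys}
B.~Ying, K.~Yuan, and A.~H. Sayed, ``Variance-reduced stochastic learning under random reshuffling,'' arXiv:1708.01383, 2017. A journal version appeared in \emph{IEEE Trans. Signal Processing}, 2020. Our references are to the arXiv text.

\bibitem{park}
Y.~Park and E.~K. Ryu, ``Linear convergence of cyclic SAGA,'' arXiv:1810.11167, 2018.

\bibitem{zhu}
F.~Zhu, R.~W. Heath Jr., and A.~Mitra, ``A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms,'' arXiv:2602.05304, 2026.

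\bibitem{malinovsky}
G.~Malinovsky, A.~Sailanbayev, and P.~Richt\'arik, ``Random reshuffling with variance reduction: New analysis and better rates,'' arXiv:2104.09342, 2021.

\bibitem{medyakov}
D.~Medyakov, G.~Molodtsov, S.~Chezhegov, A.~Rebrikov, and A.~Beznosikov, ``Variance reduction methods do not need to compute full gradients: Improved efficiency through shuffling,'' arXiv:2502.14648, 2025.

\bibitem{huang}
X.~Huang, K.~Yuan, X.~Mao, and W.~Yin, ``Improved analysis and rates for variance reduction under without-replacement sampling orders,'' in \emph{Proc. NeurIPS}, 2021, arXiv:2104.12112.

\bibitem{bt}
D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM J. Optimization}, vol.~10, no.~3, pp.~627--642, 2000.

\bibitem{nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}, Kluwer, 2004.

\bibitem{mishchenko}
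K.~Mishchenko, A.~Khaled, and P.~Richt\'arik, ``Random reshuffling: Simple analysis with vast improvements,'' in \emph{Proc. NeurIPS}, 2020.
\end{thebibliography}
\end{document}
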